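# Tangential preinvexity and super efficient solutions for set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oveisiha and Zafarani proved that a coderivative multiplier rule is sufficient for super minimality when the objective is $K$-preinvex with a kernel continuous in its second argument. We replace this hypothesis by a weaker, derivative-free one, called tangential preinvexity, and prove a converse: it holds at a point if and only if every multiplier at that point supports the image of the feasible set. For cones with a bounded base, a weak form of it holds if and only if the rule certifies global super minimality for $K$ and all larger cones. These equivalences hold in all Banach spaces for Ioffe's approximate normal cone. For the basic normal cone, sufficiency holds in all Banach spaces, and the converse holds for closed data in weakly compactly generated Asplund spaces. For finite-dimensional maps with compact sublevel sets, we also obtain a global characterization by preinvexity along Lipschitz arcs.

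**Keywords:** Set-valued maps; Preinvexity; Normal coderivative; Approximate subdifferential; Super minimizers

## 1 Introduction

A differentiable function is invex exactly when all its stationary points are global minimizers [5, 11]. This fact has led many authors to look for the largest class of problems on which a given multiplier rule is sufficient. Martin [15] found this class for the Kuhn–Tucker conditions, and Osuna-Gómez et al. [18] for differentiable multiobjective problems. Versions for Lipschitz data and Clarke's subdifferential are given in [1, 20, 21], and Levin et al. [14] answered a related question for smooth parametrizations. These results use the convexity of the derivative objects, which the basic normal cone lacks. For limiting subgradients, sufficiency has been derived from invexity assumptions that are themselves stated in terms of subgradients; see, e.g. [9].

Super efficiency is due to Borwein and Zhuang [8], who scalarized it for convex sets. Rong and Wu [22] treated cone-convexlike maps. Conditions in terms of normal cones and coderivatives were obtained by Zheng et al. [23], Huang [12], and Bao and Mordukhovich [4]. The work closest to ours is that of Oveisiha and Zafarani [19, Theorem 4.3]. They showed that
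$$0\in\partial F(\bar x,\bar y)(y^*)+N(\bar x;\Omega) \tag{1.1}$$
with $y^*\in\operatorname{int}K^+$ makes $(\bar x,\bar y)$ a local super minimizer, provided that $\Omega$ is closed and invex and $F:\Omega\rightrightarrows Y$ is $K$-preinvex, with respect to a kernel continuous in the second argument. Their proof shows that $y^*$ attains its minimum over $F(\Omega)$ at $\bar y$.

In this paper we determine exactly when multipliers have this last property. The answer is an infinitesimal form of preinvexity in which the kernel is replaced by finite sets of directions. It is sufficient in all Banach spaces. It is necessary in all Banach spaces if Ioffe's normal cone is used, and for (1.1) itself if the data are closed and the spaces are weakly compactly generated Asplund spaces, for instance reflexive ones. No Lipschitz property, qualification condition or normal compactness is needed. As a consequence, the theorem of [19] holds for an arbitrary kernel when $\Omega$ is Clarke regular and the level sets of $F$ are relatively compact. In finite dimensions, under a compactness assumption, we also prove that the supporting property at all points forces preinvexity along Lipschitz arcs.

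Section 2 collects definitions and known results. Section 3 contains a duality formula for multipliers and its applications to preinvex maps. The main theorem, its consequences for super efficiency, and examples concerning the hypotheses are in Section 4.

## 2 Preliminaries

Throughout, $X$, $Y$ and $Z$ are real Banach spaces, and products carry the sum norm. We write $\mathbb B_Z$ for the closed unit ball and $d_S$ for the distance to a set $S$.

The space $Y$ is ordered by a closed convex cone $K\ne\{0\}$ with dual cone $K^+=\{y^*\mid\langle y^*,k\rangle\ge0\ \forall k\in K\}$. One has $y^*\in\operatorname{int}K^+$ if and only if there is $\alpha>0$ with
$$\langle y^*,k\rangle\ge\alpha\|k\|\quad\text{for all }k\in K. \tag{2.1}$$
A *bounded base* of $K$ is a bounded convex set $\Theta$ with $0\notin\operatorname{cl}\Theta$ and $K=\mathbb R_+\Theta$. It exists exactly when $\operatorname{int}K^+\neq\emptyset$, and then $\operatorname{int}K^+=\{y^*\mid\inf_\Theta y^*>0\}$. The cone $K$ is *normal* if there is $c>0$ with $\|k\|\le c\|k+k'\|$ for all $k,k'\in K$. By (2.1), a cone with a bounded base is normal.

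**Definition 2.1.** [16] Let $\bar p\in S\subset Z$. The *basic normal cone* $N(\bar p;S)$ consists of the weak\* limits of sequences $p_k^*$ for which there are $p_k\to\bar p$ in $S$ and $\varepsilon_k\downarrow0$ with
$$\limsup_{p\to p_k,\ p\in S}\frac{\langle p_k^*,p-p_k\rangle}{\|p-p_k\|}\le\varepsilon_k .$$
The *limiting subdifferential* of a function $\varphi$ is $\partial_M\varphi(\bar p)=\{p^*\mid(p^*,-1)\in N((\bar p,\varphi(\bar p));\operatorname{epi}\varphi)\}$.

We use Ioffe's construction in the following standard form.

**Definition 2.2.** [13] Let $\varphi:Z\to\mathbb R$ be Lipschitz. The *approximate subdifferential* $\partial_A\varphi(\bar p)$ consists of all $p^*$ such that, for every finite-dimensional subspace $L\subset Z$ and every $\varepsilon>0$, there is $p$ with $\|p-\bar p\|<\varepsilon$ and
$$\liminf_{t\downarrow0}\frac{\varphi(p+th)-\varphi(p)}t\ge\langle p^*,h\rangle-\varepsilon\|h\|\quad\text{for all }h\in L .$$
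The *approximate normal cone* to $S$ at $\bar p\in S$ is $N_A(\bar p;S)=\bigcup_{\lambda>0}\lambda\,\partial_Ad_S(\bar p)$.

Every finite-dimensional subspace of a product lies in a product of finite-dimensional subspaces. Hence, for $\varphi(p_1,p_2)=\varphi_1(p_1)+\varphi_2(p_2)$, the definition gives
$$\partial_A\varphi(\bar p_1,\bar p_2)=\partial_A\varphi_1(\bar p_1)\times\partial_A\varphi_2(\bar p_2). \tag{2.2}$$

**Theorem 2.1.** ([16, Theorem 1.97 and Section 3.2.3], [17, Section 9]) *Let $S\subset Z$ be closed, $\bar p\in S$, and let $\varphi:Z\to\mathbb R$ be Lipschitz.*

*(i) $N(\bar p;S)=\bigcup_{\lambda>0}\lambda\,\partial_Md_S(\bar p)$.*

*(ii) $\partial_M\varphi(\bar p)\subset\partial_A\varphi(\bar p)$, with equality if $Z$ is a weakly compactly generated Asplund space.*

In particular, $N(\bar p;S)\subset N(\bar p;\operatorname{cl}S)\subset N_A(\bar p;S)$ for every set $S$ containing $\bar p$.

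Let $\Omega\subset X$ and $F:X\rightrightarrows Y$. A map given only on $\Omega$ is extended by the empty set. We put
$$E:=\operatorname{epi}F=\{(x,y)\mid y\in F(x)+K\}.$$
The *normal subdifferential* [4] of $F$ at $(\bar x,\bar y)\in E$ is
$$\partial F(\bar x,\bar y)(y^*)=\{x^*\mid(x^*,-y^*)\in N((\bar x,\bar y);E)\}.$$

**Definition 2.3.** Let $(\bar x,\bar y)\in E$ and $\bar x\in\Omega$. We denote by $\Lambda$ the set of all $y^*\in Y^*$ satisfying (1.1), and we put
$$\Lambda_A=\{y^*\mid (x^*,-y^*)\in N_A((\bar x,\bar y);E)\text{ and }-x^*\in N_A(\bar x;\Omega)\text{ for some }x^*\}.$$
The elements of these sets are called *multipliers*. A functional $y^*$ is *supporting* if $\langle y^*,z-\bar y\rangle\ge0$ for all $z\in F(\Omega)$.

**Condition B.** The spaces $X$ and $Y$ are weakly compactly generated Asplund spaces, and the sets $E$ and $\Omega$ are closed.

By Theorem 2.1,
$$\Lambda\subset\Lambda_A\ \text{ always},\qquad\Lambda=\Lambda_A\ \text{ under Condition B}. \tag{2.3}$$

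**Definition 2.4.** (see [19]) Let $\eta:X\times X\to X$. The set $\Omega$ is *invex* with respect to the kernel $\eta$ if $u+t\eta(a,u)\in\Omega$ for all $a,u\in\Omega$ and $t\in[0,1]$. The map $F$ is *$K$-preinvex* with respect to $\eta$ if
$$tF(a)+(1-t)F(x)\subset F(x+t\eta(a,x))+K\quad\text{for all }a,x\in\operatorname{dom}F,\ t\in[0,1].$$

Finally, $\Omega$ is *Clarke regular* at $\bar x$ if $\liminf_{t\downarrow0}d_\Omega(\bar x+t\xi)/t=0$ implies that $d_\Omega(u+t\xi)/t\to0$ as $t\downarrow0$ and $u\to\bar x$ in $\Omega$. Convex sets have this property.

## 3 Tangentially $K$-preinvex maps

In this section we introduce a primal quantity that measures the failure of preinvexity, and we compute it in terms of multipliers. Fix $(\bar x,\bar y)\in E$ with $\bar x\in\Omega$.

**Definition 3.1.** The *defect* of a nonempty convex set $W\subset Y$ at $(\bar x,\bar y)$ is
$$\rho(W)=\inf_D\ \limsup_{\substack{(x,y)\to(\bar x,\bar y),\ (x,y)\in E\\ u\to\bar x,\ u\in\Omega,\ t\downarrow0}}\ \min_{(\xi,w)\in D}\frac{d_E(x+t\xi,y+tw)+d_\Omega(u+t\xi)}t, \tag{3.1}$$
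where $D$ runs over the nonempty finite subsets of $X\times W$. The values $(x,y)=(\bar x,\bar y)$ and $u=\bar x$ are allowed in the upper limit.

**Definition 3.2.** (1) $F$ is *tangentially $K$-preinvex* on $\Omega$ at $(\bar x,\bar y)$ if $\rho(\{z-\bar y\})=0$ for every $z\in F(\Omega)$.

(2) Let $K$ have a bounded base $\Theta$. Then $F$ is *weakly tangentially $K$-preinvex* on $\Omega$ at $(\bar x,\bar y)$ if $\rho\big(\operatorname{co}(\{z-\bar y\}\cup(-\Theta))\big)=0$ for every $z\in F(\Omega)$.

**Remark 3.1.** (i) Property (1) can be restated as follows. For each $z\in F(\Omega)$ and $\varepsilon>0$ there are $\xi_1,\dots,\xi_m\in X$ such that
$$\min_i\big[d_E\big(x+t\xi_i,\ tz+(1-t)y\big)+d_\Omega(u+t\xi_i)\big]\le\varepsilon t$$
for all $(x,y)\in E$ near $(\bar x,\bar y)$, all $u\in\Omega$ near $\bar x$, and all small $t>0$. This is Definition 2.4 for short steps and up to an error $\varepsilon t$, with a direction that may jump among finitely many values.

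(ii) Enlarging $W$ cannot increase $\rho(W)$. Hence (1) implies (2).

(iii) Distance functions are 1-Lipschitz, and compact sets have finite $\varepsilon$-nets. Hence $\rho(W)$ is unchanged if $D$ runs over the nonempty compact subsets of $X\times W$. Compact sets of directions were used in a similar spirit by Borwein and Strójwas [7].

When $V$ is a single point, the next lemma is the known fact that Clarke's directional derivative is the support function of $\partial_A\varphi$ [13]. The penalization in its proof is the argument of Clarke and Ledyaev [10] for their multidirectional mean value inequality.

**Lemma 3.1.** *Let $\varphi:Z\to\mathbb R$ be Lipschitz, $\bar p\in Z$, and let $V\subset Z$ be nonempty and convex. Then*
$$\inf_D\ \limsup_{p\to\bar p,\ t\downarrow0}\ \min_{h\in D}\frac{\varphi(p+th)-\varphi(p)}t=\sup_{p^*\in\partial_A\varphi(\bar p)}\ \inf_{h\in V}\langle p^*,h\rangle, \tag{3.2}$$
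*where $D$ runs over the nonempty finite subsets of $V$.*

*Proof.* Let $p^*\in\partial_A\varphi(\bar p)$, let $D\subset V$ be finite, and let $\varepsilon>0$. Take $p$ from Definition 2.2 for $L=\operatorname{span}D$. For all small $t$, the minimum in (3.2) is at least
$$\min_{h\in D}\langle p^*,h\rangle-\varepsilon\Big(1+\max_{h\in D}\|h\|\Big).$$
Letting $\varepsilon\downarrow0$ gives the inequality $\ge$.

For the opposite inequality, let $\ell>0$ be a Lipschitz constant of $\varphi$, and let $r$ be a real number smaller than the left side of (3.2). Consider a triple $i=(D,L,\varepsilon)$, where $D\subset V$ is nonempty and finite, $L\supset D$ is a finite-dimensional subspace, and $\varepsilon>0$. Put $P=\operatorname{co}D\subset V$.

Choose $\sigma>0$ such that $r+\ell\sigma$ is still smaller than the left side of (3.2), and choose a finite $\sigma$-net in $P$. There are $p$ and $t>0$, with $\|p-\bar p\|<\varepsilon/2$ and $t\max_{h\in P}\|h\|<\varepsilon/2$, for which the difference quotient exceeds $r+\ell\sigma$ at every point of the net. Thus the function $g(b)=\varphi(p+b)$, $b\in L$, satisfies
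$$\min_{h\in P}g(th)-rt>g(0). \tag{3.3}$$

Fix an inner product $(\cdot|\cdot)$ on $L$, with norm $|\cdot|$. The set $Q=\{(sh,s)\mid 0\le s\le t,\ h\in P\}$ is compact and $g$ is Lipschitz. Hence, for each $n\in\mathbb N$, the function
$$g(b)+n|b-a|^2-rs,\qquad b\in L,\ (a,s)\in Q,$$
attains its minimum at some $(b_n,a_n,s_n)$. Comparison with $(a_n,a_n,s_n)$ gives $n|b_n-a_n|^2\le\ell\|b_n-a_n\|$, so $b_n-a_n\to0$. Comparison with $(0,0,0)$ gives $g(b_n)-rs_n\le g(0)$. In view of (3.3), we can therefore fix $n$ with $s_n<t$ and $\|b_n\|<\varepsilon/2$.

Put $\zeta(h)=2n(a_n-b_n|h)$. Minimality in $b$ yields
$$g(b_n+h)-g(b_n)\ge\zeta(h)-n|h|^2\quad\text{for all }h\in L. \tag{3.4}$$
In particular, $\zeta\le\ell\|\cdot\|$ on $L$. For $h\in P$ and small $\tau>0$, the convexity of $P$ gives $(a_n+\tau h,s_n+\tau)\in Q$. Minimality then yields $\tau\zeta(h)+n\tau^2|h|^2\ge r\tau$. Hence $\zeta\ge r$ on $P$. Extend $\zeta$ to $p_i^*\in\ell\,\mathbb B_{Z^*}$ and put $p_i=p+b_n$, so that $\|p_i-\bar p\|<\varepsilon$.

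Direct the triples by increasing $D$ and $L$ and decreasing $\varepsilon$. The bounded net $(p_i^*)$ has a weak\* cluster point $p^*$, and $\langle p^*,h\rangle\ge r$ for every $h\in V$. Given a finite-dimensional $L_0$ and $\varepsilon_0>0$, there is a triple $i$ with $L\supset L_0$, $\varepsilon\le\varepsilon_0$ and $\|(p_i^*-p^*)|_{L_0}\|\le\varepsilon_0$. By (3.4), the point $p_i$ meets the requirement of Definition 2.2 for $L_0$ and $\varepsilon_0$. So $p^*\in\partial_A\varphi(\bar p)$, and the right side of (3.2) is at least $r$. □

**Theorem 3.2.** *For every nonempty convex set $W\subset Y$,*
$$\rho(W)=\sup\Big\{\inf_{w\in W}\langle y^*,-w\rangle\ \Big|\ (x^*,-y^*)\in\partial_Ad_E(\bar x,\bar y),\ -x^*\in\partial_Ad_\Omega(\bar x)\Big\}.$$
*Moreover,*
$$\rho(W)>0\iff\sup_{w\in W}\langle y^*,w\rangle<0\ \text{ for some }y^*\in\Lambda_A. \tag{3.5}$$

*Proof.* For $\alpha_1,\alpha_2>0$, let $\rho_{\alpha_1,\alpha_2}(W)$ be given by (3.1) with $\alpha_1d_E$ and $\alpha_2d_\Omega$ in place of $d_E$ and $d_\Omega$. We apply Lemma 3.1 with $Z=X\times Y\times X$, $\bar p=(\bar x,\bar y,\bar x)$ and
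$$\varphi(x,y,u)=\alpha_1d_E(x,y)+\alpha_2d_\Omega(u),\qquad V=\{(\xi,w,\xi)\mid\xi\in X,\ w\in W\}.$$

The function $\varphi$ is the distance to $S=E\times\Omega$ for the equivalent norm $\alpha_1\|(x,y)\|+\alpha_2\|u\|$. Given $p$ and $t>0$, choose $p'\in S$ within $\varphi(p)+t^2$ of $p$ in this norm. Then
$$\varphi(p+th)-\varphi(p)\le\varphi(p'+th)+t^2\quad\text{for all }h\in Z,$$
and $p'\to\bar p$ as $p\to\bar p$ and $t\downarrow0$. So the upper limit in (3.2) does not change when $p$ is restricted to $S$. Hence the left side of (3.2) equals $\rho_{\alpha_1,\alpha_2}(W)$.

The infimum of a functional $(x^*,-y^*,u^*)$ over $V$ is $\inf_{w\in W}\langle y^*,-w\rangle$ if $u^*=-x^*$, and is $-\infty$ otherwise. By (2.2), we obtain
$$\rho_{\alpha_1,\alpha_2}(W)=\sup\Big\{\inf_{w\in W}\langle y^*,-w\rangle\ \Big|\ (x^*,-y^*)\in\alpha_1\partial_Ad_E(\bar x,\bar y),\ -x^*\in\alpha_2\partial_Ad_\Omega(\bar x)\Big\}.$$
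For $\alpha_1=\alpha_2=1$ this is the first assertion. The formula also shows that the right side of (3.5) holds exactly when $\rho_{\alpha_1,\alpha_2}(W)>0$ for some $\alpha_1,\alpha_2$. Since
$$\min(\alpha_1,\alpha_2)\,\rho(W)\le\rho_{\alpha_1,\alpha_2}(W)\le\max(\alpha_1,\alpha_2)\,\rho(W),$$
this is equivalent to $\rho(W)>0$. □

We next compare Definitions 2.4 and 3.2. Case (a) below covers the setting of [19, Theorem 4.3]. Case (c) makes no continuity or boundedness assumption on the kernel.

**Proposition 3.3.** *Let $F$ be $K$-preinvex with respect to $\eta$. Then $F$ is tangentially $K$-preinvex on $\Omega$ at $(\bar x,\bar y)$ in each of the following cases.*

*(a) $\Omega$ is invex with respect to $\eta$, and $\eta(a,\cdot)$ is continuous at $\bar x$ for each $a\in\Omega$.*

*(b) $\Omega$ is closed, contains $\operatorname{dom}F$ and is Clarke regular at $\bar x$. For each $a\in\operatorname{dom}F$ and each sequence $x_k\to\bar x$ in $\operatorname{dom}F$, the sequence $\eta(a,x_k)$ has a convergent subsequence.*

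*(c) $\Omega$ is as in (b), and $\{x\mid z\in F(x)+K\}$ is relatively compact for each $z\in F(\Omega)$.*

*Proof.* Fix $a\in\Omega$ and $z\in F(a)$. For $(x,y)\in E$ and $t\in[0,1]$, preinvexity gives $(x+t\eta(a,x),\,y+t(z-y))\in E$. Hence, for every $\xi\in X$,
$$d_E\big(x+t\xi,\ y+t(z-\bar y)\big)\le t\big(\|\xi-\eta(a,x)\|+\|y-\bar y\|\big). \tag{3.6}$$

(a) For $u\in\Omega$ we also have $d_\Omega(u+t\xi)\le t\|\xi-\eta(a,u)\|$. So the upper limit in (3.1) vanishes for $D=\{(\eta(a,\bar x),z-\bar y)\}$.

(b) Let $S$ be the set of limits of the convergent sequences $\eta(a,x_k)$ with $x_k\to\bar x$ in $\operatorname{dom}F$. By hypothesis, $S\ne\emptyset$ and $d_S(\eta(a,x))\to0$ as $x\to\bar x$ in $\operatorname{dom}F$.

The set $S$ is compact. Indeed, for $\xi_k\in S$ we can choose $x_k\in\operatorname{dom}F$ with $\|x_k-\bar x\|+\|\eta(a,x_k)-\xi_k\|<1/k$. Then a subsequence of $(\xi_k)$ converges to a point of $S$.

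Since $x+t\eta(a,x)\in\operatorname{dom}F\subset\Omega$ for $x\in\operatorname{dom}F$, and $\Omega$ is closed, we have $\bar x+t\xi\in\Omega$ for all $\xi\in S$ and $t\in[0,1]$. By regularity, $d_\Omega(u+t\xi)/t\to0$ for each $\xi\in S$, as $t\downarrow0$ and $u\to\bar x$ in $\Omega$. Let $D_0\subset S$ be a finite $\varepsilon$-net of $S$. By (3.6), the upper limit in (3.1) for $D=D_0\times\{z-\bar y\}$ is at most $\varepsilon$. Thus $\rho(\{z-\bar y\})=0$.

(c) Taking $t=1$ in Definition 2.4, we see that all points $x+\eta(a,x)$, $x\in\operatorname{dom}F$, lie in the relatively compact set $\{x'\mid z\in F(x')+K\}$. So (b) applies. □

In finite dimensions the infinitesimal property can be integrated. This gives a global form of preinvexity with arcs in place of segments, in the spirit of Avriel and Zang [3]. The proof uses Euler polygons, as in viability theory [2]. Here $\Omega=X$, and constraints may be included in $\operatorname{dom}F$.

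**Theorem 3.4.** *Let $X$ and $Y$ be finite-dimensional, and let $C\supset K$ be a closed convex cone with nonempty interior. Suppose that there is $c^*\in C^+$ such that $E_r=\{(x,y)\in E\mid\langle c^*,y\rangle\le r\}$ is compact for every $r\in\mathbb R$. The following are equivalent.*

*(a) If $(x,y)\in E$, $y^*\in C^+$ and $0\in\partial F(x,y)(y^*)$, then $\langle y^*,z-y\rangle\ge0$ for all $z\in F(X)$.*

*(b) For every $z\in F(X)+\operatorname{int}C$ and $r\in\mathbb R$ there is $\ell>0$ such that each $(x,y)\in E_r$ is the initial point of an $\ell$-Lipschitz arc $(\gamma,\beta):[0,1]\to E$ with*
$$\lambda z+(1-\lambda)y\in\beta(\lambda)+C\subset F(\gamma(\lambda))+C\quad\text{for all }\lambda\in[0,1].$$

*Proof.* Write $y\le_Cy'$ for $y'-y\in C$. Condition B holds with $\Omega=X$. By (2.3) and (3.5), at each $(\bar x,\bar y)\in E$ and for each $z\in Y$,
$$\rho(z-\bar y-C)=0\iff\langle y^*,z-\bar y\rangle\ge0\ \text{ for all }y^*\in\Lambda\cap C^+. \tag{3.7}$$

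(a)⇒(b). Write $z=z_0+2e$ with $z_0\in F(X)$ and $e\in\operatorname{int}C$, and put $z_1=z_0+e$. We may enlarge $r$ so that $\langle c^*,z_1\rangle\le r$. Choose $\varepsilon>0$ with $e+2\varepsilon\mathbb B_Y\subset C$.

Let $(\bar x,\bar y)\in E_r$. By (3.7), there are a finite set $D\subset X\times(z_0-\bar y-C)$ and $\delta\in\,]0,\varepsilon[$ with the following property. For $(x,y)\in E$ within $\delta$ of $(\bar x,\bar y)$ and $0<t<\delta$, there are $(\xi,w)\in D$ and $(x',y')\in E$ with
$$\|(x',y')-(x,y)-t(\xi,w)\|\le\varepsilon t.$$
Writing $w=z_0-\bar y-c$ with $c\in C$, we get
$$(1-t)y+tz_1-y'=t(c+e+\bar y-y)+(y+tw-y')\in t(c+e+2\varepsilon\mathbb B_Y)\subset C.$$
By the compactness of $E_r$, there are therefore $\ell_0>0$ and $\delta_0\in\,]0,1[$ such that, for all $(x,y)\in E_r$ and $0<t<\delta_0$, some $(x',y')\in E$ satisfies
$$\|(x',y')-(x,y)\|\le\ell_0t,\qquad y'\le_C(1-t)y+tz_1. \tag{3.8}$$
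Since $c^*\in C^+$, this point again belongs to $E_r$.

Choose $\theta\in\,]0,1[$ so close to $1$ that $\theta e+(1-\theta)(z-y)\in C$ for all $(x,y)\in E_r$. Fix $(x_0,y_0)\in E_r$. For large $n$, put $\mu_j=\theta j/n$ and
$$t_j=\frac{\mu_{j+1}-\mu_j}{1-\mu_j}\le\frac{\theta}{(1-\theta)n}<\delta_0\qquad(0\le j<n).$$
Apply (3.8) successively with the steps $t_j$. Since $(1-t_j)(1-\mu_j)=1-\mu_{j+1}$, we obtain points $(x_j,y_j)\in E_r$ with
$$y_j\le_C(1-\mu_j)y_0+\mu_jz_1 .$$
The polygon that passes through $(x_j,y_j)$ at time $j/n$ is $\ell$-Lipschitz, where $\ell=\ell_0\theta/(1-\theta)$. By the Arzelà–Ascoli theorem, a subsequence of these polygons converges uniformly to an $\ell$-Lipschitz arc $(\gamma,\beta)$. As $E_r$ and $C$ are closed, this arc lies in $E_r$ and
$$\beta(\lambda)\le_C(1-\theta\lambda)y_0+\theta\lambda z_1\le_C\lambda z+(1-\lambda)y_0 .$$
The last relation holds because the difference of its two sides is $\lambda[\theta e+(1-\theta)(z-y_0)]\in C$.

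(b)⇒(a). Fix $(\bar x,\bar y)\in E$, $r>\langle c^*,\bar y\rangle$ and $z\in F(X)+\operatorname{int}C$. Every $(x,y)\in E$ close to $(\bar x,\bar y)$ belongs to $E_r$. Take its arc and, for $t\in\,]0,1]$, put
$$\xi=\frac{\gamma(t)-x}t,\qquad w=\frac{\beta(t)-y}t+y-\bar y .$$
Then $d_E(x+t\xi,y+tw)\le t\|y-\bar y\|$. If $\|y-\bar y\|\le1$, the pair $(\xi,w)$ lies in the compact set $\big(X\times(z-\bar y-C)\big)\cap(\ell+1)\mathbb B_{X\times Y}$. By Remark 3.1(iii), $\rho(z-\bar y-C)=0$. Now apply (3.7) and let $z$ tend to an arbitrary point of $F(X)$. □

## 4 Super efficient solutions

We now apply these results to the problem
$$\text{minimize }F(x)\quad\text{subject to }x\in\Omega. \tag{4.1}$$
Let $\bar x\in\Omega$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *global super minimizer* of (4.1) with constant $M>0$ if
$$\|z-\bar y\|\le M\,d_{-K}(z-\bar y)\quad\text{for all }z\in F(\Omega). \tag{4.2}$$
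By homogeneity and continuity, this is equivalent to the condition $\operatorname{cl}\operatorname{cone}(F(\Omega)-\bar y)\cap(\mathbb B_Y-K)\subset M\mathbb B_Y$ of [8]. The pair is a *local super minimizer* if (4.2) holds on $F(\Omega\cap U)$ for some neighborhood $U$ of $\bar x$. Replacing $K$ by a cone $C$ in (4.2) defines super minimizers *with respect to $C$*.

The following scalarization fact goes back to [8]. We record it with a constant.

**Lemma 4.1.** *If $y^*$ is supporting and satisfies (2.1), then $(\bar x,\bar y)$ is a global super minimizer with constant $1+\|y^*\|/\alpha$.*

*Proof.* For $v\in F(\Omega)-\bar y$ and $k\in K$, we have $\alpha\|k\|\le\langle y^*,v+k\rangle\le\|y^*\|\|v+k\|$. Hence $\|v\|\le(1+\|y^*\|/\alpha)\|v+k\|$. Take the infimum over $k$. □

We can now state the main result. The multiplier sets in it are always those of Definition 2.3, formed with the cone $K$.

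**Theorem 4.2.** *Let $X$ and $Y$ be Banach spaces, $\bar x\in\Omega$ and $\bar y\in F(\bar x)$.*

*(1) $F$ is tangentially $K$-preinvex on $\Omega$ at $(\bar x,\bar y)$ if and only if every $y^*\in\Lambda_A$ is supporting.*

*(2) If $K$ has a bounded base $\Theta$, the following are equivalent:*

- *(a) $F$ is weakly tangentially $K$-preinvex on $\Omega$ at $(\bar x,\bar y)$;*
- *(b) every $y^*\in\Lambda_A\cap\operatorname{int}K^+$ is supporting;*
- *(c) for every closed convex cone $C\supset K$ with $\Lambda_A\cap\operatorname{int}C^+\ne\emptyset$, the pair $(\bar x,\bar y)$ is a global super minimizer with respect to $C$.*

*(3) If $K$ has a bounded base $\Theta$, then $\Lambda_A\cap\operatorname{int}K^+\neq\emptyset$ if and only if $\rho(-\Theta)>0$.*

*Under Condition B, all three assertions hold with $\Lambda$ in place of $\Lambda_A$.*

*Proof.* (1) Apply (3.5) to $W=\{z-\bar y\}$ for each $z\in F(\Omega)$.

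(2) For $W=\operatorname{co}(\{z-\bar y\}\cup(-\Theta))$ we have
$$\sup_{w\in W}\langle y^*,w\rangle=\max\Big\{\langle y^*,z-\bar y\rangle,\ -\inf_\Theta y^*\Big\}.$$
This number is negative exactly when $y^*\in\operatorname{int}K^+$ and $\langle y^*,z-\bar y\rangle<0$. So (3.5) gives (a)⇔(b).

Assume (b), and let $C$ be as in (c). Every $y^*\in\Lambda_A\cap\operatorname{int}C^+$ belongs to $\operatorname{int}K^+$, and so is supporting. Lemma 4.1, applied to the cone $C$, gives (c).

Suppose that (b) fails. Then $\langle y^*,\bar y-z\rangle>0$ for some $y^*\in\Lambda_A\cap\operatorname{int}K^+$ and $z\in F(\Omega)$. For small $\alpha>0$, the closed convex pointed cone
$$C=\{y\mid\langle y^*,y\rangle\ge\alpha\|y\|\}$$
contains both $K$ and $\bar y-z$, and $y^*\in\operatorname{int}C^+$. Since $z\ne\bar y$ and $d_{-C}(z-\bar y)=0$, assertion (c) fails.

(3) Apply (3.5) to $W=-\Theta$.

The last statement follows from (2.3). □

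**Corollary 4.3.** *Let $X$ and $Y$ be Banach spaces. Suppose that (1.1) holds, or merely that $y^*\in\Lambda_A$, for some $y^*$ satisfying (2.1). If $F$ is weakly tangentially $K$-preinvex on $\Omega$ at $(\bar x,\bar y)$, then $(\bar x,\bar y)$ is a global super minimizer of (4.1) with constant $1+\|y^*\|/\alpha$. In particular, this conclusion holds in each case of Proposition 3.3.*

*Proof.* Combine (2.3), Theorem 4.2(2) and Lemma 4.1. For the last claim, use Remark 3.1(ii). □

**Remark 4.1.** (i) With Proposition 3.3(a), Corollary 4.3 contains [19, Theorem 4.3]. With Proposition 3.3(c), it shows that the continuity of $\eta$ can be deleted from that theorem when, for example, $\Omega$ is compact and convex.

(ii) Assertion (2)(b) is what the proof in [19] establishes. Under Condition B, every hypothesis that leads to this assertion implies weak tangential preinvexity. In this sense the hypothesis of Corollary 4.3 is the weakest possible.

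(iii) If only the cone $C=K$ is considered, a point can be a super minimizer without being supported. Part (3) covers this situation. Under Condition B, the rule (1.1) with $y^*\in\operatorname{int}K^+$ selects only super minimizers if and only if $\rho(-\Theta)=0$ at all other feasible points of the graph of $F$.

Corollary 4.3 says nothing when $\operatorname{int}K^+=\emptyset$, as happens for the positive cone of $\ell^2$. In that case one needs a family of multipliers. Inclusions of the type (4.3) below are known for convex sets and as necessary conditions; see [4, 8, 23]. Tangential preinvexity makes them sufficient. If $K$ is normal and $\operatorname{dom}F\subset\Omega$, it also gives necessity without Asplund or Lipschitz assumptions.

**Theorem 4.4.** *Let $X$ and $Y$ be Banach spaces, and let $F$ be tangentially $K$-preinvex on $\Omega$ at $(\bar x,\bar y)$. If*
$$\mathbb B_{Y^*}\subset(K^+\cap M\mathbb B_{Y^*})-\Lambda, \tag{4.3}$$
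*then $(\bar x,\bar y)$ is a global super minimizer with constant $M$. If $\operatorname{dom}F\subset\Omega$ and $K$ is normal, the following are equivalent:*

- *(a) $(\bar x,\bar y)$ is a local super minimizer;*
- *(b) $(\bar x,\bar y)$ is a global super minimizer;*
- *(c) (4.3) holds for some $M>0$.*

*If moreover $\operatorname{int}K^+\neq\emptyset$, they are equivalent to the existence of $y^*\in\operatorname{int}K^+$ satisfying (1.1).*

*Proof.* Assume (4.3), and let $v\in F(\Omega)-\bar y$. Choose $v^*\in\mathbb B_{Y^*}$ with $\langle v^*,v\rangle=\|v\|$, and write $v^*=k^*-y^*$ as in (4.3). By (2.3) and Theorem 4.2(1), $y^*$ is supporting. Hence
$$\|v\|\le\langle k^*,v+k\rangle\le M\|v+k\|\quad\text{for all }k\in K.$$
This proves the first assertion and (c)⇒(b). The implication (b)⇒(a) is clear.

Assume (a), with neighborhood $U$ and constant $M_0$, and let $c$ be a normality constant of $K$. Let $v=v_0+k$ with $v_0\in F(\Omega\cap U)-\bar y$ and $k\in K$. For every $k'\in K$,
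$$\|v_0\|\le M_0\|v+k'\|,\qquad\|k\|\le c\|k+k'\|\le c(1+M_0)\|v+k'\|.$$
With $M=M_0+c(1+M_0)$, it follows that
$$\|v\|\le M\,d_{-K}(v) \tag{4.4}$$
for all $v\in F(\Omega\cap U)+K-\bar y$.

Consider the convex cone $T=\{v\mid\langle y^*,v\rangle\ge0\ \forall y^*\in\Lambda_A\}$. By (3.5), $T=\{v\mid\rho(\{v\})=0\}$. It contains $F(\Omega)-\bar y$ by hypothesis. It also contains each $k\in K$, as the choice $D=\{(0,k)\}$ shows.

Let $v\in T$ and $\varepsilon>0$. Use (3.1) with $(x,y,u)=(\bar x,\bar y,\bar x)$ and small $t$. This gives $(x',y')\in E$ with $x'\in U$ and $\|(y'-\bar y)/t-v\|\le\varepsilon$. Since $x'\in\operatorname{dom}F\subset\Omega$, the vector $y'-\bar y$ satisfies (4.4). By homogeneity and continuity, (4.4) holds on all of $T$.

Now let $v^*\in\mathbb B_{Y^*}$. The continuous sublinear function $Md_{-K}$ majorizes $v^*$ on the convex cone $T$. By the Hahn–Banach sandwich theorem, there is $k^*\in Y^*$ with $k^*\le Md_{-K}$ on $Y$ and $k^*\ge v^*$ on $T$. The first inequality gives $k^*\in K^+\cap M\mathbb B_{Y^*}$. Put $y^*=k^*-v^*$. For every $(x,y)\in E$ we have $y-\bar y\in F(\Omega)+K-\bar y\subset T$, and so $\langle y^*,y-\bar y\rangle\ge0$. Hence $(0,-y^*)\in N((\bar x,\bar y);E)$ and $y^*\in\Lambda$. This proves (c).

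Finally, let $y_0^*\in\mathbb B_{Y^*}\cap\operatorname{int}K^+$. Applying (4.3) to $-y_0^*$ gives a multiplier $k^*+y_0^*\in\Lambda\cap\operatorname{int}K^+$. Conversely, such a multiplier gives (b) by Corollary 4.3. □

Theorem 3.4 yields a global converse for the multipliers used in [19].

**Corollary 4.5.** *Let $X$ and $Y$ be finite-dimensional, let $K$ be pointed, and let $F$ have a compact graph. The following are equivalent.*

*(a) If $(x,y)\in E$, $y^*\in\operatorname{int}K^+$ and $0\in\partial F(x,y)(y^*)$, then $\langle y^*,z-y\rangle\ge0$ for all $z\in F(X)$.*

*(b) Assertion (b) of Theorem 3.4 holds for every closed convex cone $C\ne Y$ with $K\setminus\{0\}\subset\operatorname{int}C$ and every $c^*\in C^+\setminus\{0\}$.*

*Proof.* For such a cone $C$, each $c^*\in C^+\setminus\{0\}$ is positive on $K\setminus\{0\}$. Since $Y$ is finite-dimensional, $c^*\in\operatorname{int}K^+$. By (2.1) and the compactness of the graph, the sets $E_r$ are compact. So (a)⇒(b) follows from Theorem 3.4. For the converse, given $y^*\in\operatorname{int}K^+$, apply Theorem 3.4 with $C=\{y\mid\langle y^*,y\rangle\ge0\}$ and $c^*=y^*$. □

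The first example shows that our class contains maps that are neither preinvex for any kernel nor invex in Clarke's sense. We put $\sigma(s)=1$ for $s\ge0$ and $\sigma(s)=-1$ for $s<0$.

**Example 4.1.** Let $X=\Omega=Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $F=\{f\}$, where $f=h\circ g$ and
$$g(x)=(|x_1|,\ x_2-x_1^2),\qquad h(p,q)=(|q|+|p-1|,\ |q|+|p-2|).$$
For $a,x\in\mathbb R^2$ and $t\in[0,1]$, put
$$(p_t,q_t)=(1-t)g(x)+tg(a),\qquad\gamma_x(t)=(\sigma(x_1)p_t,\ q_t+p_t^2).$$
Then $\gamma_x(0)=x$ and $g(\gamma_x(t))=(p_t,q_t)$. The components of $h$ are convex, so $tf(a)+(1-t)f(x)\in f(\gamma_x(t))+K$. For fixed $a$, the quotients $(\gamma_x(t)-x)/t$ remain bounded when $x$ does. By Remark 3.1(iii), $F$ is tangentially $K$-preinvex at every point of its graph. The multiplier $(1,1)$ occurs at the points $(s,s^2)$ with $1\le|s|\le2$, where $f_1+f_2$ is minimal.

Suppose that $F$ were $K$-preinvex with respect to some $\eta$. Take $a=(1,1)$ and $x=(2,4)$, so that $f(a)=(0,1)$ and $f(x)=(1,0)$. The choice $t=1$ forces $x+\eta(a,x)=(\pm1,1)$. The choice $t=1/2$ then requires $f_1\le1/2$ at $(3/2,5/2)$ or at $(1/2,5/2)$. The values of $f_1$ there are $3/4$ and $11/4$, a contradiction.

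Finally, near the origin each $f_i$ equals $|x_2-x_1^2|-|x_1|$ plus a constant, so its Clarke subdifferential at the origin contains $0$. But $f(0)=(1,2)$ is strictly dominated by $f(a)$. Hence no hypothesis that makes Clarke stationarity sufficient applies to $F$.

The next example concerns the assumptions of Proposition 3.3. In both parts $Y=\mathbb R$, $K=\mathbb R_+$ and $(\bar x,\bar y)=(0,0)$.

**Example 4.2.** (i) *Regularity of $\Omega$ cannot be dropped.* Let $\Omega=\{(s,|s|)\mid|s|\le1\}\subset\mathbb R^2$, and let $F(x)=\{-x_2\}$ on $\Omega$. The compact set $\Omega$ is invex and $F$ is $K$-preinvex with respect to
$$\eta(a,x)=(\sigma(x_1)a_2,\ a_2)-x.$$
We have $(\pm\frac12,\frac12)\in N(0;\Omega)$ and $\partial F(0,0)(1)=(0,-1)+N(0;\Omega)$. So (1.1) holds with $y^*=1$, although the origin is the strict maximizer.

(ii) *Local boundedness of the kernel is not enough.* Let $X=\Omega=\ell^2$ and $F(x)=\{-\|x\|\}$. This map is $K$-preinvex with respect to the locally bounded kernel
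$$\eta(a,x)=(\|a\|-\|x\|)\frac{x}{\|x\|}\quad(x\neq0),\qquad\eta(a,0)=a.$$
For the unit vectors $e_k$, the gradient of $-\|\cdot\|$ at $e_k/k$ is $-e_k$, which tends weakly to $0$. So (1.1) again holds with $y^*=1$ at the strict maximizer.

The last example shows that, for the basic normal cone, the Asplund property alone does not give the converse in Theorem 4.2. The use of functions on $[0,\omega_1]$ to separate sequential from topological limits of derivatives is taken from Borwein and Fitzpatrick [6].

**Example 4.3.** Let $X=\Omega=\{x\in C[0,\omega_1]\mid x(\omega_1)=0\}$, which is an Asplund space. Let $Y=\mathbb R$, $K=\mathbb R_+$, $F(x)=\{-\|x\|\}$ and $(\bar x,\bar y)=(0,0)$.

The function $-\|\cdot\|$ has a Fréchet subgradient only where the norm is Fréchet differentiable. Such a subgradient is a signed evaluation $\pm\delta_\nu$ with $\nu<\omega_1$. No sequence of these functionals is weak\* null. Indeed, its indices lie in some $[0,\nu_0]$ with $\nu_0<\omega_1$, and the characteristic function of this interval belongs to $X$. In an Asplund space, limiting subgradients are sequential weak\* limits of Fréchet subgradients [16]. Hence $\Lambda=\{0\}$, and every element of $\Lambda$ is supporting.

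Now let $\xi_1,\dots,\xi_m\in X$. Each element of $X$ vanishes beyond some countable ordinal, so all the $\xi_i$ vanish at a common successor ordinal $\nu<\omega_1$. For $r>0$, take $x=r\chi_{\{\nu\}}\in X$ and $y=-r$. For small $t$ we have $\|x+t\xi_i\|=r$, and so $d_E(x+t\xi_i,y-t)\ge t$ for every $i$. Letting $r\downarrow0$, we get $\rho(\{-1\})\ge1$. Since $-1\in F(X)$ and $\Theta=\{1\}$ is a base of $K$, the map $F$ is not even weakly tangentially $K$-preinvex at $(0,0)$.

## References

[1] T. Antczak and M. Studniarski, Vector critical points and cone efficiency in nonsmooth vector optimization, Taiwanese J. Math. **25** (2021), pp. 183–206.

[2] J.-P. Aubin and A. Cellina, Differential Inclusions, Springer, Berlin, (1984).

[3] M. Avriel and I. Zang, Generalized arcwise-connected functions and characterizations of local-global minimum properties, J. Optim. Theory Appl. **32** (1980), pp. 407–425.

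[4] T.Q. Bao and B.S. Mordukhovich, Necessary conditions for super minimizers in constrained multiobjective optimization, J. Glob. Optim. **43** (2009), pp. 533–552.

[5] A. Ben-Israel and B. Mond, What is invexity?, J. Austral. Math. Soc. Ser. B **28** (1986), pp. 1–9.

[6] J.M. Borwein and S. Fitzpatrick, Weak\* sequential compactness and bornological limit derivatives, J. Convex Anal. **2** (1995), pp. 59–67.

[7] J.M. Borwein and H.M. Strójwas, Tangential approximations, Nonlinear Anal. **9** (1985), pp. 1347–1366.

[8] J.M. Borwein and D. Zhuang, Super efficiency in vector optimization, Trans. Amer. Math. Soc. **338** (1993), pp. 105–122.

[9] T.D. Chuong and D.S. Kim, Optimality conditions and duality in nonsmooth multiobjective optimization problems, Ann. Oper. Res. **217** (2014), pp. 117–136.

[10] F.H. Clarke and Yu.S. Ledyaev, Mean value inequalities in Hilbert space, Trans. Amer. Math. Soc. **344** (1994), pp. 307–324.

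[11] B.D. Craven and B.M. Glover, Invex functions and duality, J. Austral. Math. Soc. Ser. A **39** (1985), pp. 1–20.

[12] H. Huang, The Lagrange multiplier rule for super efficiency in vector optimization, J. Math. Anal. Appl. **342** (2008), pp. 503–513.

[13] A.D. Ioffe, Approximate subdifferentials and applications, parts II and 3, Mathematika **33** (1986), pp. 111–128, and **36** (1989), pp. 1–38.

[14] E. Levin, J. Kileel, and N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.

[15] D.H. Martin, The essence of invexity, J. Optim. Theory Appl. **47** (1985), pp. 65–76.

[16] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Springer, Berlin, (2006).

[17] B.S. Mordukhovich and Y. Shao, Nonsmooth sequential analysis in Asplund spaces, Trans. Amer. Math. Soc. **348** (1996), pp. 1235–1280.

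[18] R. Osuna-Gómez, A. Rufián-Lizana, and P. Ruíz-Canales, Invex functions and generalized convexity in multiobjective programming, J. Optim. Theory Appl. **98** (1998), pp. 651–661.

[19] M. Oveisiha and J. Zafarani, Super efficient solutions for set-valued maps, Optimization (2012), DOI: 10.1080/02331934.2012.712119.

[20] T.D. Phuong, P.H. Sach, and N.D. Yen, Strict lower semicontinuity of the level sets and invexity of a locally Lipschitz function, J. Optim. Theory Appl. **87** (1995), pp. 579–594.

[21] V. Rinne, Y. Nikulin, and M.M. Mäkelä, On invex functions with same η in single- and multivalued nonsmooth optimization with Clarke's subdifferential, arXiv:2502.06479.

[22] W.D. Rong and Y.N. Wu, Characterizations of super efficiency in cone-convexlike vector optimization with set-valued maps, Math. Meth. Oper. Res. **48** (1998), pp. 247–258.

[23] X.Y. Zheng, X.M. Yang, and K.L. Teo, Super efficiency of vector optimization in Banach spaces, J. Math. Anal. Appl. **327** (2007), pp. 453–460.
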